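# A Direct Proof of the Equivalence of Models for Railway Track Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal track allocation problem asks for a most valuable set of train routes that are compatible with each other. For block conflicts, i.e., overlapping occupations of a track, Borndörfer & Schlechte proved that two packing formulations with all clique inequalities and two configuration formulations have the same LP-bound and the same integer optimum. Their proof rests on the polyhedral theory of perfect graphs. We replace this theory by one formula. The arrivals and the departures on a track are laid out as two rows of segments, and the flow from an arrival to a departure is the length of the overlap of their segments. A single clique inequality shows that such a flow never runs backwards in time. The proof is self-contained, treats fractional and integer solutions together, and shows that the four models admit exactly the same trip vectors.

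**Key words:** track allocation, train timetabling, extended formulation, north-west corner rule

## 1 Introduction

An integer program for railway timetabling can keep trains apart in two ways. A *packing model* lists sets of conflicting trips and allows at most one trip from each set, see Brännlund et al. [1998], Caprara et al. [2002], and Cacchiani et al. [2010]. A *configuration model* selects a conflict-free set of trips on every track and confines the trains to this selection. The second approach was proposed by Borndörfer & Schlechte [2007], see also Schlechte [2012] and Fischer & Schlechte [2017].

We are concerned with the main theorem of Borndörfer & Schlechte [2007, Theorem 4]. It deals with *block conflicts*, in which two trips occupy the same track at the same time, and with packing models that contain all clique inequalities. In this setting the arc and path versions of both approaches have one common LP-bound and one common integer optimum. The difficult step is to extend a fractional solution of the clique inequalities on a track to a flow in the configuration digraph of that track.

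The original proof obtains this flow indirectly. Interval graphs are perfect, and therefore their clique inequalities define an integer polytope, see Chvátal [1975]. The configuration flows also form an integer polytope, and so does its anti-dominant. It remains to compare integer points.

Classical tools can take the place of perfection in this argument. One can use the total unimodularity of matrices with consecutive ones, see Fulkerson & Gross [1965]. One can clear denominators, replicate the intervals, and color them greedily, in the manner of Bar-Noy et al. [2001]. The shortest such variant that we know builds an auxiliary network along the time axis, fills it up to a unit flow by means of idle arcs, and decomposes this flow; the network goes back to Veinott & Wagner [1962], see also Arkin & Silverberg [1987]. All of these arguments make the same detour. They first write the fractional solution as a convex combination of conflict-free sets, then turn each set into a path of the configuration digraph, and finally add up the paths.

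We avoid the detour by writing the flow down, see formula (2). Its verification compares two partial sums. It involves no auxiliary network, coloring, decomposition, or induction, and no theorem on polyhedra or interval graphs. The formula also maps integers to integers. The rest of the proof is the routine passage between arc and path variables and one summation. We give these steps in full.

The ideas behind the formula are old. It is the north-west corner rule for transportation problems, see Dantzig [1963], which in probability is the quantile coupling of stochastically ordered distributions, see Lindvall [1992]. Chaining trips by comparing cumulative departures with cumulative arrivals is the deficit function method of vehicle scheduling, see Gertsbach & Gurevich [1977], and our flow is a fractional form of the first-in-first-out rule of that field. What we contribute is the observation that this rule settles the model comparison directly. We are not aware of an earlier proof of the theorem along these lines.

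Section 2 fixes the notation. Sections 3.1 and 3.2 state the packing and the extended models, and Section 3.3 contains the proof. Section 4 carries out the construction on an example.

## 2 The Optimal Track Allocation Problem

We use the setting of Borndörfer & Schlechte [2007]. There are finite sets $I$ of *trains* and $J$ of *tracks*; a track leads from one station to another. The *train routing digraph* $D=(V,A)$ is finite and may have parallel arcs. Each node $v$ belongs to a station and has a time $t(v)\in\mathbb Z$. Each arc $uv$ is a *trip* of one train on one track, from the station of $u$ to that of $v$, and satisfies $t(u)<t(v)$. In particular, $D$ is acyclic. The trips are partitioned by trains into sets $A_i$, $i\in I$, and by tracks into sets $A_j$, $j\in J$.

The digraph $D_i=(V,A_i)$ of train $i$ has a source $s_i$ without entering arcs and a sink $t_i\ne s_i$ without leaving arcs. Its $s_it_i$-paths are the *routes* of $i$. They form a set $P_i$, and $P$ is the disjoint union of these sets. Trips have weights $w_a$, and a route $p$ has weight $w_p:=\sum_{a\in p}w_a$.

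A trip $uv$ *occupies* its track at the times $\tau$ with $t(u)\le\tau<t(v)$. Two distinct trips have a *block conflict* if they occupy the same track at some common time. The *optimal track allocation problem* is to select at most one route per train, without block conflicts, such that the total weight is as large as possible.

We write $x(F):=\sum_{a\in F}x_a$ for a set $F$ of arcs. An *$st$-flow* in a digraph is a nonnegative vector on the arcs for which inflow equals outflow at every node other than $s$ and $t$. Its *value* is the outflow at $s$.

## 3 Integer Programming Models

### 3.1 Packing Models

A *clique* is a nonempty set of trips any two of which have a block conflict. All trips of a clique use the same track. Let $C$ be the set of inclusion maximal cliques. The *arc packing problem* has a variable $x_a$ for every trip:

$$
\begin{array}{lll}
\text{(APP)} & \max \sum_{a\in A}w_ax_a\\
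\text{(i)} & (x_a)_{a\in A_i}\text{ is an $s_it_i$-flow in $D_i$ of value}\le 1 & \forall i\in I\\
\text{(ii)} & x(c)\le 1 & \forall c\in C\\
\text{(iii)} & x\text{ integer.}
\end{array}
$$

The *path packing problem* has a variable $x_p\ge0$ for every route:

$$
\begin{array}{lll}
\text{(PPP)} & \max \sum_{p\in P}w_px_p\\
\text{(i)} & \sum_{p\in P_i}x_p\le 1 & \forall i\in I\\
\text{(ii)} & \sum_{p\cap c\ne\emptyset}x_p\le 1 & \forall c\in C\\
\text{(iii)} & x\text{ integer.}
\end{array}
$$

Arc and path variables are related by flow decomposition, see Ford & Fulkerson [1962]. We include the usual proof.

**Lemma 1.** *Let $s\ne t$ be nodes of a finite acyclic digraph such that no arc enters $s$ and no arc leaves $t$. A vector $f$ is an $st$-flow of value $\nu$ if and only if there are weights $\lambda_p\ge0$ on the $st$-paths, of sum $\nu$, with $f_a=\sum_{p\ni a}\lambda_p$ for all arcs $a$. For an integer flow, the weights can be chosen integer.*

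*Proof.* Every $st$-path is a flow of value 1, which gives "if". Conversely, let $f\neq0$ be a flow, and take an inclusion maximal path $p$ of arcs with positive flow. By acyclicity and flow conservation, $p$ starts in $s$ and ends in $t$. Subtract $\lambda_p:=\min_{a\in p}f_a$ along $p$. The result is a flow of value $\nu-\lambda_p$ with smaller support, and it is integer if $f$ is. Induction on the size of the support finishes the proof. ∎

### 3.2 Extended Models

A *configuration* for track $j$ is a subset of $A_j$ without block conflicts. Let $Q_j$ be the set of these configurations and $Q$ the disjoint union of the sets $Q_j$.

Let $L_j$ be the set of tails and $R_j$ the set of heads of the trips in $A_j$. These *departure* and *arrival* nodes lie at different stations, so the two sets are disjoint. Add a source $s_j$ whose time is earlier than all others and a sink $t_j$ whose time is later than all others, and put

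$$
\overline L_j:=L_j\cup\{t_j\},\qquad \overline R_j:=R_j\cup\{s_j\}.
$$

The *return arcs* of track $j$ are the new arcs

$$
\overline A_j:=\{vu:\ v\in\overline R_j,\ u\in\overline L_j,\ t(v)\le t(u)\},
$$

and its *configuration routing digraph* is $\overline D_j:=(\overline L_j\cup\overline R_j,\ A_j\cup\overline A_j)$. No arc enters $s_j$ or leaves $t_j$. A walk in $\overline D_j$ alternates between trips, on which time increases, and return arcs, on which it does not decrease. Hence $\overline D_j$ is acyclic.

On a path in $D$ or in $\overline D_j$, no trip departs before the preceding trip has arrived. This gives:

**Observation 1.** *No two trips on a path in $D$ or in $\overline D_j$ have a block conflict.*

The *arc configuration problem* has additional variables $y_a$ for all trips and return arcs:¹

$$
\begin{array}{lll}
\text{(ACP)} & \max \sum_{a\in A}w_ax_a\\
\text{(i)} & (x_a)_{a\in A_i}\text{ is an $s_it_i$-flow in $D_i$ of value}\le 1 & \forall i\in I\\
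\text{(ii)} & (y_a)_{a\in A_j\cup\overline A_j}\text{ is an $s_jt_j$-flow in $\overline D_j$ of value}\le 1 & \forall j\in J\\
\text{(iii)} & x_a\le y_a & \forall a\in A\\
\text{(iv)} & x,y\text{ integer.}
\end{array}
$$

The *path configuration problem* has variables $x_p\ge0$, $p\in P$, and $y_q\ge0$, $q\in Q$:

$$
\begin{array}{lll}
\text{(PCP)} & \max \sum_{p\in P}w_px_p\\
\text{(i)} & \sum_{p\in P_i}x_p\le 1 & \forall i\in I\\
\text{(ii)} & \sum_{q\in Q_j}y_q\le 1 & \forall j\in J\\
\text{(iii)} & \sum_{p\ni a}x_p\le\sum_{q\ni a}y_q & \forall a\in A\\
\text{(iv)} & x,y\text{ integer.}
\end{array}
$$

The LP-relaxation of each of the four models arises by deleting its last line.

¹ In two places we follow the text of Borndörfer & Schlechte [2007] rather than a misprinted formula: $s_j$ precedes the earliest *departure* on $j$, and $y$ is nonnegative and integer on the return arcs as well as on the trips.

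### 3.3 Model Comparison

Think of a track as one unit of a divisible resource. The source supplies this unit, every departure borrows a share, every arrival gives a share back, and the sink collects the unit at the end. The following lemma lends out the shares in the order in which they become available.

**Lemma 2.** *Let $j\in J$, and let $x\in\mathbb R_+^{A}$ satisfy $x(c)\le1$ for all $c\in C$. Then $\overline D_j$ has an $s_jt_j$-flow $y$ of value 1 with $y_a=x_a$ for all $a\in A_j$. If $x$ is integer, $y$ can be chosen integer.*

*Proof.* For $v\in L_j\cup R_j$, let $m(v)$ be the sum of $x_a$ over the trips $a\in A_j$ incident to $v$, and let $m(s_j):=m(t_j):=1$. Every trip in $A_j$ has one end in $L_j$ and one in $R_j$, so $m$ sums to $M:=1+x(A_j)$ on both $\overline L_j$ and $\overline R_j$.

Sort $\overline R_j$ by time, breaking ties arbitrarily. In this order, cut $[0,M)$ from left to right into half-open, possibly empty segments $K_v$ of lengths $m(v)$, $v\in\overline R_j$. In the same way, cut $[0,M)$ a second time into segments $K_u$ of lengths $m(u)$, $u\in\overline L_j$. We claim that, for $v\in\overline R_j$ and $u\in\overline L_j$,

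$$
t(u)<t(v)\quad\Longrightarrow\quad K_v\cap K_u=\emptyset. \tag{1}
$$

Indeed, let $\tau:=t(u)<t(v)$; then $u\ne t_j$ and $v\ne s_j$. Let $E\subseteq A_j$ consist of the trips that depart at time $\tau$ or earlier, and $F\subseteq E$ of those that also arrive at time $\tau$ or earlier. All trips in $E\setminus F$ occupy the track at time $\tau$. This set is therefore empty or contained in a maximal clique, and $x(E\setminus F)\le1$. Thus

$$
\text{right end of }K_u\ \le\ x(E)\ \le\ 1+x(F)\ \le\ \text{left end of }K_v .
$$

The first inequality holds because $u$ and the nodes sorted before it are departure nodes of time at most $\tau$. The last one holds because $s_j$ and all arrival nodes of time at most $\tau$ are sorted before $v$. This proves (1).

Now define

$$
y_a:=x_a\quad(a\in A_j),\qquad\qquad y_{vu}:=\operatorname{length}(K_v\cap K_u)\quad(vu\in\overline A_j). \tag{2}
$$

By (1), every pair $v\in\overline R_j$, $u\in\overline L_j$ with overlapping segments is joined by a return arc. As each of the two families of segments partitions $[0,M)$, the return arcs at any node $z$ carry a total of $\operatorname{length}(K_z)=m(z)$. For $z\in L_j\cup R_j$ this is flow conservation, and for $z=s_j$ it says that the value is 1. If $x$ is integer, then so are the endpoints of all segments, and hence so is $y$. ∎

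To compare the four models, we associate with every solution its *trip vector* in $\mathbb R^A$. For APP and ACP this is $x$ itself. For PPP and PCP it is given by

$$
x_a=\sum_{p\ni a}x_p\qquad\forall a\in A. \tag{3}
$$

For a model $\mathcal M$, let $X(\mathcal M)$ be the set of trip vectors of its feasible solutions, and let $X_{\rm LP}(\mathcal M)$ be the corresponding set for its LP-relaxation.

**Lemma 3.** *$X_{\rm LP}({\rm APP})=X_{\rm LP}({\rm ACP})=X_{\rm LP}({\rm PCP})=X_{\rm LP}({\rm PPP})$, and the same holds with $X$ in place of $X_{\rm LP}$.*

*Proof.* We convert LP-solutions along a cycle through the four models. Every step keeps the trip vector and takes integer solutions to integer solutions.

- APP → ACP. Keep $x$, and take $y$ from Lemma 2 on every track.

- ACP → PCP. Decompose the flows in (ACP) (i) and (ii) by Lemma 1. Let $x_p$ be the weight of route $p$. By Observation 1, the trips on an $s_jt_j$-path form a configuration; for $q\in Q_j$, let $y_q$ be the total weight of the $s_jt_j$-paths with trip set $q$. The bounds on the flow values give (PCP) (i) and (ii), and $\sum_{p\ni a}x_p=x_a\le y_a=\sum_{q\ni a}y_q$ gives (PCP) (iii).

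- PCP → PPP. Drop $y$. A clique $c\in C$ lies on one track $j$ and meets every configuration at most once, so
$$
\sum_{p\cap c\ne\emptyset}x_p\ \le\ \sum_{a\in c}\sum_{p\ni a}x_p\ \le\ \sum_{a\in c}\sum_{q\ni a}y_q\ \le\ \sum_{q\in Q_j}y_q\ \le\ 1 .
$$

- PPP → APP. Define the arc variables by (3). Lemma 1 gives (APP) (i). By Observation 1, a route meets a clique $c\in C$ at most once, so $x(c)=\sum_{p\cap c\ne\emptyset}x_p\le1$. ∎

The first equality of Lemma 3 is the projection statement of Borndörfer & Schlechte [2007, Lemma 2]. In all four models, a solution with trip vector $x$ has objective value $\sum_{a\in A}w_ax_a$. The maxima exist, because $X_{\rm LP}({\rm APP})$ is a polytope in $[0,1]^A$ that contains $0$. We have thus proved their main theorem.

**Theorem 1** (Borndörfer & Schlechte [2007]). *For every instance of the optimal track allocation problem with block conflicts, the integer optima $v$ and the LP-optima $v_{\rm LP}$ of the four models satisfy*

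- $v_{\rm LP}({\rm APP})=v_{\rm LP}({\rm PPP})=v_{\rm LP}({\rm ACP})=v_{\rm LP}({\rm PCP})$,
- $v({\rm APP})=v({\rm PPP})=v({\rm ACP})=v({\rm PCP})$.

## 4 Computational Aspects

We illustrate formula (2) on a track with the four trips of Table 1.

| trip | departure | arrival | $x$ |
|---|---|---|---|
| $u_1v_1$ | 0 | 3 | 1/2 |
| $u_2v_2$ | 1 | 2 | 1/4 |
| $u_3v_3$ | 2 | 5 | 1/2 |
| $u_4v_4$ | 4 | 6 | 1/2 |

Table 1: A fractional solution of the clique inequalities on one track.

```
position    0        1/2  3/4   1   5/4       7/4       9/4      11/4
arrivals    |        s_j        | v2 |   v1    |   v3    |   v4    |
departures  |   u1    | u2 |   u3    |   u4    |        t_j        |
```

Fig. 1: The two partitions of $[0,M)$ for Table 1, with $M=11/4$.

The flow can be read off Figure 1. The return arcs $s_ju_2$, $s_ju_3$, and $v_2u_3$ carry $1/4$, the return arcs $s_ju_1$, $v_1u_4$, $v_3t_j$, and $v_4t_j$ carry $1/2$, and all others carry $0$.

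In general, the two partitions have at most $|L_j|+|R_j|$ interior cut points together. Hence at most $|L_j|+|R_j|+1$ return arcs receive positive flow. One finds them by merging the two sorted lists of cut points. A solution of the LP-relaxation of APP can therefore be extended to one of ACP, given by its nonzero entries, with two sorts and $O(|A_j|+1)$ further arithmetic operations and comparisons on each track $j$.

Like the original theorem, Theorem 1 concerns block conflicts. We make no claim about general headway constraints.
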